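# Fluctuations, Uncertainty & Random Polytopes: An Ensemble of Convex Learners that Samples the Posterior in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The spread of an ensemble of learners is routinely read as a Bayesian error bar. This reading can be made exact for a Gaussian likelihood. We show that it can also be made asymptotically exact for non-Gaussian likelihoods, when the number of samples $n$ is proportional to the dimension $d$. After a pilot fit, each learner replaces every label by an independent random interval, and solves one convex problem from a Gaussian initialisation. For Gaussian inputs, we prove that its law given the data is within Wasserstein distance $o(\sqrt d)$ of the posterior, simultaneously for all labellings. The result holds for every smooth log-concave likelihood when $n\le d$, for logistic regression with signal variance at most 4 at every ratio $n/d$, and in general under a scalar condition that can be checked on the data. For $n/d\to\alpha<1$, a posterior sample is asymptotically the projection of a Gaussian vector on a random polytope.

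## 1 Introduction

A learner trained twice on the same data, with different random seeds, gives two different predictors. Practitioners average such predictors to improve accuracy, and use their disagreement to measure uncertainty (Lakshminarayanan et al., 2017). For convex learners in high dimension, Loureiro et al. (2022) computed these fluctuations exactly and proposed them as a tool for uncertainty quantification. Their theory says how large the fluctuations are. It leaves open whether they can be the *right* ones, that is, those of the Bayesian posterior.

There are reasons for doubt. When $n$ is proportional to $d$, the posterior does not contract and is in general not close to a Gaussian. A convex learner, meanwhile, is a zero-temperature object that receives one independent perturbation per sample and per weight. In this manuscript we construct perturbations for which the two laws nevertheless agree.

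### 1.1 Setting

Let $X\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,1/d)$ entries and rows $x_\mu$, with $n/d\to\alpha\in(0,\infty)$. Let $\mathcal C_L$ be the set of convex functions on $\mathbb R$ with $L$-Lipschitz derivative. Given $\ell_1,\dots,\ell_n\in\mathcal C_L$, our target is

$$\Pi(dw)\propto\exp\Big(-\tfrac12|w|^2-\sum_\mu\ell_\mu(x_\mu\cdot w)\Big)dw .$$

For $\ell_\mu=-\log P(y_\mu|\cdot)$, this is the posterior of a generalised linear model with Gaussian prior. Logistic, probit and Huber likelihoods are examples. No model is assumed for the labels, which may depend on $X$ in any way.

We compare laws in the quadratic Wasserstein distance $W_2$. Two independent posterior samples are at distance of order $\sqrt d$, so a sampler is asymptotically exact when $W_2^2=o(d)$. Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

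**Main contributions —**

- We construct an ensemble of convex learners, with perturbations that are independent given the data, which samples the posterior in this sense (Theorems 1 and 2). The statement concerns the full law of the weights and is uniform over the labels.
- We deduce that the ensemble average is Bayes-optimal, that the ensemble variance is the posterior variance, and that the disagreement between two learners equals the error of one (Sec. 3).
- We show that a centred, log-concave perturbation of a standard Gaussian on $\mathbb R$ is a Gaussian clipped to an independent random interval, through a martingale coupling (Lemma 5).
- We compare a minimiser with a Gibbs measure by planting the minimiser in the data matrix and proving that its Lagrange multipliers cannot be recovered.

**Related works —** For a Gaussian likelihood, adding noise to the labels and to the prior mean gives exact samples (Papandreou and Yuille, 2010). This identity underlies randomised priors and Bayesian readings of lazy ensembles (Osband et al., 2018; He et al., 2020). For other models, the published schemes we know either need a Metropolis or importance correction (Bardsley et al., 2014), perturb every configuration separately (Papandreou and Yuille, 2011), or are justified where the posterior is nearly Gaussian (Newton and Raftery, 1994).

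In the proportional regime, standard resampling misjudges even variances (El Karoui and Purdom, 2018; Clarté et al., 2024). Zhao and Candès (2022) use a pilot fit to repair the bootstrap for frequentist inference. On the Bayesian side, optimal errors and finite-dimensional marginals are known (Barbier et al., 2019; Sáenz and Sur, 2026). Advani and Ganguli (2016) and Aubin et al. (2020) showed that a modified loss reproduces the posterior *mean*, and our pilot is their estimator. What is new here is the law around that mean.

Markov chains also sample $\Pi$ efficiently (Dalalyan, 2017), and we claim no advantage in running time. Our notion of accuracy is that of El Alaoui et al. (2022). The proof borrows several ideas:

- quiet planting (Achlioptas and Coja-Oghlan, 2008; Krzakala and Zdeborová, 2009), here with a negative Wishart spike as in Bandeira et al. (2020);
- decorrelation by side information (Montanari, 2008), and the cavity method (Talagrand, 2011);
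- the principle that vanishing overlaps give uniform concentration (Subag, 2024).

## 2 Sampling with an ensemble of random intervals

Call $\psi\in\mathcal C_L$ a *site* if $p=e^{-\psi}\varphi$ is a probability density with mean zero. Put $\chi=1-\mathbb E_pz^2$. The ensemble is built in three steps.

**The pilot.** For $\ell\in\mathcal C_L$, $t\in\mathbb R$ and $V\in(0,1]$, there is a unique number $c_\ell(t,V)$ such that

$$\psi(z)=\ell(t+\sqrt Vz)-\sqrt V\,c_\ell(t,V)\,z+\text{const}\tag{1}$$

is a site. This number is nondecreasing in $t$, so it has a convex primitive $\bar\ell(\cdot,V)$. A *pilot* is a pair $(\bar w,V)$ such that

$$\bar w=\arg\min_w\Big[\tfrac12|w|^2+\sum_\mu\bar\ell_\mu(x_\mu\cdot w,V)\Big],\qquad V=1-\frac1d\sum_\mu\chi_\mu .\tag{2}$$

Here $\psi_\mu,p_\mu,\chi_\mu$ refer to (1) with $\ell=\ell_\mu$ and $t=x_\mu\cdot\bar w$. A pilot always exists (Lemma 4). Any one may be used, and it is shared by all learners.

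**The intervals.** Let $F$ be the distribution function of a site. Define its Stein kernel $\tau$, and two further functions, by

$$\tau(z)p(z)=\int_z^\infty t\,p(t)\,dt,\qquad F_-=F+\frac{\tau p}{\varphi}\,\bar\Phi,\qquad F_+=F-\frac{\tau p}{\varphi}\,\Phi .$$

Both $F_\pm$ are nondecreasing (Lemma 5). For $u\in(0,1)$ put

$$I(u)=[F_-^{-1}(u),F_+^{-1}(u)],$$

where $F_\pm^{-1}(u)=\inf\{z:F_\pm(z)\ge u\}$ may be infinite.

**The learners.** Each learner independently draws $g\sim\mathcal N(0,I_d)$ and uniform variables $u_1,\dots,u_n$, and returns

$$\hat w=\arg\min_w\Big[\sum_\mu\operatorname{dist}^2\Big(\frac{x_\mu\cdot(w-\bar w)}{\sqrt V},\,I_\mu(u_\mu)\Big)+\lambda\,|w-\bar w-g|^2\Big].\tag{3}$$

This is a two-sided squared hinge loss with random margins. We write $Q_\lambda$ for the law of $\hat w$ given the data. When $n<d$, we write $Q_0$ for the law of the projection of $\bar w+g$ on the polytope where the loss vanishes.

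**Theorem 1 (Simplified version).** *Fix $\alpha$, $L$ and $\lambda\in(0,1]$. For large $d$, with probability at least $1-2e^{-d}$ over $X$,*

$$W_2^2(Q_\lambda,\Pi)\le\lambda d$$

*holds simultaneously:*

*(a) for all $\ell_1,\dots,\ell_n\in\mathcal C_L$, if $n\le d$;*

*(b) for all logistic losses $\ell_\mu(z)=\log(1+e^{-\sqrt\rho\,y_\mu z})$ with $y\in\{\pm1\}^n$ and $\rho\le4$, whatever the value of $\alpha$.*

*If $\alpha<1$, then also $\sup_{\ell_1,\dots,\ell_n\in\mathcal C_L}W_2^2(Q_0,\Pi)/d\to0$ in probability.*

The following heuristic, which the proof does not use, explains the intervals. Without sample $\mu$, the rescaled prediction of a learner at $x_\mu$ is a standard Gaussian $\xi$. Adding the sample moves it to $z=\xi-e$. The marginals are right if $z\sim p_\mu$, and many random losses achieve this.

Now take two samples with the same site, whose Gaussian fields have a small correlation $c$. To first order, the covariance of $\phi(z_1)$ and $\phi(z_2)$ is $c(\mathbb E z\phi)^2$ under the posterior, and $c[(\mathbb Ez\phi)^2-(\mathbb Ee\phi)^2]$ under the ensemble. There are $n^2$ pairs, each with $c^2$ of order $1/n$, so the mismatch is extensive unless $\mathbb E[e|z]=0$. Our intervals give both $z\sim p_\mu$ and $\mathbb E[e|z]=0$.

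## 3 Applications

### 3.1 Regression

Suppose that the labels are drawn from the likelihood with a teacher $\theta\sim\mathcal N(0,I_d)$, in one of the cases of Theorem 1. Let $\lambda\to0$ slowly enough.

Given the data, $\theta$ is a posterior sample. Moreover, $K$ learners are within $o(\sqrt d)$ of $K$ further independent samples. The posterior covariance is at most $I_d$, and its trace is $Vd+o(d)$ by Theorem 2 below. Hence, up to errors vanishing in probability,

$$\frac{|\hat w_k|^2}d=1,\qquad \frac{\hat w_k\cdot\hat w_l}d=\frac{\hat w_k\cdot\theta}d=1-V\quad(k\ne l),\qquad \frac1d\Big|\theta-\frac1K\sum_k\hat w_k\Big|^2=V+\frac VK .$$

In the notation of Loureiro et al. (2022), the ensemble has $q_0=1$ and $q_1=m$. In their decomposition $\epsilon_g=\overline{\epsilon_g}+\delta\epsilon_g$, both terms equal the Bayes error $V$. The observable fluctuations thus measure exactly the error that ensembling cannot remove.

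### 3.2 Binary classification

**Alignment of learners.** In the same setting, two learners give opposite signs to a fresh input with probability $\pi^{-1}\arccos(1-V)+o(1)$. This is also the probability that one learner disagrees with $\operatorname{sign}(x\cdot\theta)$.

**Ensemble predictors.** Let $h:\mathbb R\to[0,1]$ be a 1-Lipschitz link and $x$ a fresh input. For arbitrary labels, Theorem 1 gives

$$\mathbb E\Big(\frac1K\sum_kh(x\cdot\hat w_k)-\mathbb E_\Pi h(x\cdot w)\Big)^2\le\frac1{4K}+\lambda .$$

Averaged confidence scores are therefore the Bayesian ones. Joint predictions are covered too. For any matrix $B$, even a data-dependent one such as $X$, the laws of $B\hat w$ and $Bw$ are within $\|B\|\sqrt{\lambda d}$ in $W_2$.

**Noiseless labels.** For $\alpha<1$ we can also sample $\Pi_0$, the standard Gaussian conditioned on the cone $\{y_\mu x_\mu\cdot w>0\ \forall\mu\}$. It suffices to apply Theorem 1 to the probit posterior $\Pi_\delta$ with small noise $\delta$, because $W_2(\Pi_\delta,\Pi_0)\le C\delta\sqrt d$ with high probability.

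Indeed, $\Pi_\delta$ is the law of $w$ when a standard Gaussian pair $(w,\zeta)$ is conditioned on $w'=w+\delta X^+\zeta$ lying in the cone. The pseudo-inverse $X^+$ has bounded norm, and conditioning on a cone preserves $\mathbb E|(w,\zeta)|^2=d+n$. So $\mathbb E|w-w'|^2\le C\delta^2d$. Finally, $w'$ is a Gaussian of covariance $I+O(\delta^2)$ conditioned on the cone, and inequality (T1) of Sec. B.5 compares it with $\Pi_0$.

## 4 The case of general losses and sample ratios

Both cases of Theorem 1 follow from one criterion. For a site, put

$$\mathcal E=\mathbb E_p\big[(1-\tau)\,(1+z^2-2\tau)_+\big].$$

We say that a pilot is *admissible* if

$$\frac1d\sum_\mu\mathcal E_\mu\le1+\frac23V.\tag{4}$$

**Theorem 2.** *Fix $\alpha$, $L$ and $\lambda\in(0,1]$. For large $d$, with probability at least $1-2e^{-d}$ over $X$, the following holds for all $\ell_1,\dots,\ell_n\in\mathcal C_L$ and every admissible pilot.*

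*(i) $W_2^2(Q_\lambda,\Pi)\le\lambda d$.*

*(ii) Each of the quantities*

$$|\mathbb E_\Pi w-\bar w|^2,\qquad|\operatorname{tr}\operatorname{Cov}_\Pi(w)-Vd|,\qquad\sum_\mu W_2^2\Big(\operatorname{Law}_\Pi\frac{x_\mu\cdot(w-\bar w)}{\sqrt V},\,p_\mu\Big)$$

*is at most $\lambda d$.*

**Corollary 3.** *Every pilot is admissible, so that Theorem 2 applies, in cases (a) and (b) of Theorem 1.*

Part (ii) shows that the accuracy in (i) is beyond Gaussian approximations such as Laplace's. If a positive fraction of the $p_\mu$ stay away from the Gaussian family, then every Gaussian law is at distance of order $\sqrt d$ or more from $\Pi$.

Condition (4) involves only one-dimensional integrals. Since the theorem is uniform, it may be checked after seeing the data. We do not know whether the condition can be dropped for general losses when $n>d$. We also prove no rate in $d$, and we treat only isotropic Gaussian inputs and priors.

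## Appendix A. The scalar problem

For a site, write $\epsilon=1-\tau$. Integration by parts gives

$$\mathbb E[(z+\psi')h]=\mathbb Eh',\qquad \mathbb E\psi'=0,\qquad\mathbb E\tau=\mathbb Ez^2,\qquad\chi=\mathbb E\epsilon=\mathbb E[z\psi'],\qquad\epsilon p=\int_z^\infty\psi'p .\tag{5}$$

If $\psi'$ is $L'$-Lipschitz, then $\psi'$ and $L'z-\psi'$ are nondecreasing with mean zero. Their upper tail integrals are therefore nonnegative, which gives

$$0\le\epsilon\le L'\tau .\tag{6}$$

The bound $\tau\le1$ is known, see Fathi (2019).

### A.1 The pilot

**Lemma 4.** *The function $c_\ell$ is well defined, continuous, and nondecreasing in $t$. A pilot exists, and every pilot has $V\ge(1+nL/d)^{-1}$.*

*Proof.* The mean of the density defined by (1) is an increasing bijection of $c\in\mathbb R$ onto $\mathbb R$. Implicit differentiation and (5) give $\partial_tc_\ell=\chi/(V(1-\chi))\ge0$. The minimiser in (2) is then unique and continuous in $V$. By (6), $0\le\chi_\mu\le LV$. So the continuous function $1-V-\frac1d\sum\chi_\mu$ is nonpositive at $V=1$, and is at least $1-V(1+nL/d)$ everywhere. ∎

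### A.2 Clipping a Gaussian

Let $T(\xi,u)$ be the projection of $\xi$ on $I(u)$. For independent $\xi\sim\mathcal N(0,1)$ and uniform $u$, put

$$z=T(\xi,u),\qquad e=\xi-z .$$

The existence of some martingale coupling between $p$ and $\varphi$ follows from Hargé (2004). We need one that a convex loss can implement.

**Lemma 5.** *The functions $F_\pm$ are nondecreasing, and $0\le F_+\le F_-\le1$. Moreover, $z\sim p$, $\mathbb E[e|z]=0$, and $\mathbb P(e\ne0)=\mathbb Ee^2=\chi$.*

*Proof.* Put $r=\tau p/\varphi=F_--F_+$ and $a=\epsilon p/\varphi\ge0$. Then $r'=-za$, so

$$F_+'=a\,(\varphi+z\Phi)\ge0,\qquad F_-'=a\,(\varphi-z\bar\Phi)\ge0 .\tag{7}$$

Also $F_+(-\infty)=0$ and $F_-(+\infty)=1$. This proves the first claim.

The pair $(z,\xi)$ has density $F_+'(z)\varphi(\xi)$ on $\{\xi>z\}$ and $F_-'(z)\varphi(\xi)$ on $\{\xi<z\}$. It puts mass $r\varphi\,dz=\tau p\,dz$ on the diagonal. By (7), the density of $z$ is

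$$\tau p+F_+'\bar\Phi+F_-'\Phi=\tau p+a\varphi=p .$$

Similarly, $p\,\mathbb E[\xi|z]=z\tau p+(F_+'-F_-')\varphi=zp$. Finally, $\mathbb P(e\ne0)=\mathbb E\epsilon$ and $\mathbb Ee^2=1-\mathbb Ez^2$. ∎

### A.3 Estimating the displacement

For $\gamma\ge0$ and an independent $N\sim\mathcal N(0,1)$, let

$$\Gamma(\gamma)=\mathbb E\big[\mathbb E[e\,|\,z,\sqrt\gamma e+N]^2\big].$$

This function is bounded, continuous and nondecreasing.

**Lemma 6.** *Put $\sigma=(1+\gamma)^{-1/2}$ and $\vartheta=\sigma^3/(1+\sigma)\le\frac12$. Then*

$$\Gamma(\gamma)\le\frac\gamma{1+\gamma}\big[(1-\vartheta)\chi+\vartheta\mathcal E\big].$$

*Proof.* Given $z$, observing $\sqrt\gamma e+N$ is the same as observing $Y=\sqrt\gamma\xi+N$. Given $Y$, we have $\xi\sim\mathcal N(b,\sigma^2)$ independently of $u$, where $b=\mathbb E[\xi|Y]\sim\mathcal N(0,1-\sigma^2)$. Put $y=(z-b)/\sigma$. By (7), the density of $z$ given $Y$ is

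$$p_Y(z)=\frac{r\varphi(y)}\sigma+a\big[\varphi(z)+z\Phi(z)-z\Phi(y)\big]\ge\frac{\varphi(y)}\sigma\,(r+\sigma a).$$

The inequality holds because the bracket equals $\varphi(y)+\int_z^y(t-z)\varphi(t)\,dt$. In the same way,

$$p_Y(z)\,\mathbb E[\xi-b\,|\,z,Y]=\varphi(y)\,(ry+\sigma za).$$

Integrate against $\sigma^{-1}\varphi(y)\,dz$ and the law of $b$. Under this measure, $z$ and $y$ are standard Gaussians with correlation $\sigma$. Hence

$$\mathbb E\big[\mathbb E[\xi-b|z,Y]^2\big]\le\sigma^2J,\qquad J=\mathbb E_p\,\frac{\sigma^2z^2+(1-\sigma^2)\tau^2}{\tau+\sigma\epsilon}.$$

By Lemma 5, $\mathbb E[\mathbb E[\xi|z,Y]^2]=\mathbb Ez^2+\Gamma$. Therefore

$$\Gamma\le(1-\sigma^2)\chi+\sigma^2(J-\mathbb Ez^2).$$

Writing $\mathbb Ez^2=\mathbb E[\sigma^2z^2+(1-\sigma^2)\tau]$, we get

$$J-\mathbb Ez^2=\sigma(1-\sigma)\,\mathbb E\Big[\epsilon\Big(\frac{\sigma\,(1+z^2-2\tau)}{\tau+\sigma\epsilon}-1\Big)\Big]\le\sigma(1-\sigma)(\mathcal E-\chi),$$

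since $\tau+\sigma\epsilon\ge\sigma$. ∎

### A.4 Proof of Corollary 3

In case (a), $\mathcal E\le\mathbb E[\epsilon+z^2]=1$. The left side of (4) is then at most $n/d\le1$.

In case (b), $\psi''\le V\le1$, and $\log\psi''$ is concave and $2\sqrt V$-Lipschitz. (The case $\rho=0$ is trivial.) By (6), $\tau\ge\frac12$, so $\mathcal E\le\mathbb E[\epsilon z^2]$. Use (5) with $h=z^2\psi'$ and with $h=\psi'$:

$$3\,\mathbb E[\epsilon z^2]=\mathbb E[z^3\psi']\le2\chi+\mathbb E[z^2\psi''],\qquad\mathbb E\psi''=\chi+\operatorname{Var}\psi'\le(1+V)\chi .$$

The last step uses $\operatorname{Var}\psi'\le V\operatorname{Cov}(z,\psi')$, valid since $0\le\psi''\le V$.

By (T1), the density proportional to $\psi''p$ has variance at most 1 and is within $2\sqrt V$ of $p$ in $W_2$. Its second moment is thus at most $1+4V$. So $3\mathcal E\le(3+5V+4V^2)\chi$, and

$$\frac1d\sum_\mu\mathcal E_\mu\le(1-V)\Big(1+\frac53V+\frac43V^2\Big)\le1+\frac23V.\qquad∎$$

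## Appendix B. Proof of the main theorem

We first treat deterministic sites. For these we build a law on matrices in which a planted vector is nearly an output of the learner, and also nearly a posterior sample. We then show that both properties survive perturbations of bounded Frobenius norm. Gaussian concentration makes them likely enough for a union bound over all sites.

Constants $C$ depend only on $\alpha$ and $L$. We write $\|\cdot\|$ for the operator norm and put $V_0=1/(2+2\alpha L)$.

### B.1 The learning problem

Substitute $w=\bar w+\sqrt Vv$. By (2), $\bar w=-\sum_\mu c_{\ell_\mu}x_\mu$. The posterior and the learner become

$$\Pi_X(dv)\propto e^{-U_X(v)}dv,\qquad U_X(v)=\frac V2|v|^2+\sum_\mu\psi_\mu(x_\mu\cdot v),$$

$$\hat v=\arg\min_v\Big[\frac12|\sqrt Vv-g|^2+\frac1{2\lambda}\sum_\mu\operatorname{dist}^2(x_\mu\cdot v,I_\mu(u_\mu))\Big].$$

Let $\mathsf N$ denote the product law of $(g,u)$.

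Since $\mathbb E_p\psi'=0$, every site has $|\psi'(z)|\le L(1+|z|)$. Suppose that $\|X\|\le C$ and $V\ge V_0$. Then $|\nabla U_X(0)|\le C\sqrt n$, and the identity $\mathbb E[v\cdot\nabla U_X]=d$ gives

$$\mathbb E_{\Pi_X}|v|^2\le Cn .\tag{8}$$

**Lemma 7.** *For any $v$ and $\xi$, put $z_\mu=T_\mu(\xi_\mu,u_\mu)$ and $e=\xi-z$. Define the residuals $R_1=\sqrt Vg-Vv-X^\top e$ and $R_2=Xv-z$. Then*

$$V|\hat v-v|^2\le\frac{|R_1|^2}V+\frac{|R_2-\lambda e|^2}{2\lambda}.$$

*Proof.* Let $\hat z$ be the projection of $X\hat v$ on $\prod_\mu I_\mu$, and let $\hat e=(X\hat v-\hat z)/\lambda$. Optimality reads $\sqrt Vg=V\hat v+X^\top\hat e$. The vectors $e$ and $\hat e$ lie in the normal cones at $z$ and $\hat z$. Hence

$$0\le(\hat e-e)\cdot(\hat z-z)=R_1\cdot(\hat v-v)-V|\hat v-v|^2+(\hat e-e)\cdot(R_2-\lambda e)-\lambda|\hat e-e|^2 .$$

Apply Young's inequality to the two scalar products on the right. ∎

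**Lemma 8.** *All sites satisfy $|T|\le\bar T:=|\xi|+C\min(u,1-u)^{-1/8}$, and $\mathbb E\bar T^4\le C$. For $\eta>0$, the sites can be split into finitely many cells with the following property. Each cell has a representative $\psi^0$ and a function $\beta(\xi,u)$, with $\mathbb E\beta^2\le\eta^2$, such that throughout the cell*

$$|T-T^0|+|(\psi-\psi^0)'(T^0)|\le\beta,\qquad|\chi-\chi^0|+|\mathcal E-\mathcal E^0|\le\eta .$$

*Proof.* Lemma 5 and Jensen's inequality give $\mathbb ET^8\le\mathbb E\xi^8$. Since $T$ is 1-Lipschitz in $\xi$, we have $\int T(0,u)^8du\le C$. Monotonicity in $u$ then gives the envelope $\bar T$.

Outside a large compact rectangle in $(\xi,u)$, take $\beta=C\bar T$. Inside, group the sites by the rounded values of $T$ on a fine grid. As $T$ is bounded there and nondecreasing in both variables, this encloses it between two step functions that are close in $L^2$. Refine the cells using the Arzelà–Ascoli theorem for $\psi'$, and using the rounded values of $\chi,\mathcal E\in[0,1]$. ∎

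Fix $\eta$. An *array* is a deterministic assignment of a representative to each $\mu\le n$, such that

$$V:=1-\frac1d\sum\chi_\mu\ge V_0,\qquad\frac1d\sum\mathcal E_\mu\le1+\frac56V .$$

By Lemma 6, every array satisfies

$$\frac1d\sum_\mu\Gamma_\mu(\gamma)\le\Big(1-\frac{V_0}{12}\Big)\frac\gamma{1+\gamma}\qquad\text{for all }\gamma\ge0.\tag{9}$$

Secs. B.2 and B.3 concern an arbitrary sequence of arrays. Their $o(\cdot)$ terms are therefore uniform over arrays, at fixed $\eta$.

### B.2 The multipliers cannot be recovered

Draw $(\xi_\mu,u_\mu,z_\mu,e_\mu)$ independently as in Sec. A.2, and put $\mathsf e=e/\sqrt d$. By Lemma 5, $|\mathsf e|^2-(1-V)\to0$ in probability. Condition on the event $\mathcal T=\{|\mathsf e|^2\le1-V_0/2\}$, whose probability tends to one.

Let $A\in\mathbb R^{n\times(d-1)}$ have conditionally independent columns $a_j\sim\mathcal N(0,I-\mathsf e\mathsf e^\top)$. Their density relative to the standard Gaussian is

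$$\mathcal L_{\mathsf e}(a)=(1-|\mathsf e|^2)^{-1/2}\exp\Big(-\frac{(a\cdot\mathsf e)^2}{2(1-|\mathsf e|^2)}\Big)\le C .$$

**Proposition 9.** *We have $\mathbb E\|\mathbb E[\mathsf e\mathsf e^\top|z,A]\|_F^2\to0$. Moreover, the law of $(z,A)$ has relative entropy $o(n)$ from the law in which $z\sim\prod p_\mu$ and $A$ is an independent standard Gaussian matrix.*

*Proof.* Put $\mathsf s=A^\top\mathsf e/(V\sqrt d)$. Its norm has bounded moments, and is at most $C$ with probability tending to one.

Let $\kappa$ be uniform on $[0,\sqrt d]$. Reveal $\kappa$, together with an observation $W$ of $\sqrt\kappa\,(\mathsf e,\mathsf s)$ in standard Gaussian noise. Let $\mathcal F=\sigma(z,A,\kappa,W)$, and define

$$q=|\mathbb E[\mathsf e|\mathcal F]|^2,\qquad\gamma=|\mathbb E[\mathsf s|\mathcal F]|^2 .$$

By (T5), the conditional covariance of $(\mathsf e,\mathsf s)$ satisfies

$$\mathbb E\|\operatorname{Cov}\|_F^2\le Cd^{-1/2}.\tag{10}$$

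For the same reason, (10) holds in both reduced systems below.

All estimated variables have bounded moments. We may therefore alter them by $o(1)$ in probability, or alter the joint law by $o(1)$ in total variation. The expectations we compute then change by $o(1)$. All errors are uniform in the indices $j$ and $\mu$.

*Removing a column.* Fix $j$ and write $a=a_j$. Replace the entry of $W$ that observes $\mathsf s_j$ by pure noise. This costs $O(d^{-1/4})$ in total variation.

Let $\langle\cdot\rangle$ be the expectation given all observations but $a$. Put $\bar{\mathsf e}=\langle\mathsf e\rangle$ and $q'=|\bar{\mathsf e}|^2$. By (10), two independent replicas satisfy, up to errors vanishing in probability,

$$|\mathsf e^i|^2=1-V,\qquad\mathsf e^i\cdot\bar{\mathsf e}=\mathsf e^1\cdot\mathsf e^2=q'.\tag{11}$$

Let $\mathbb E_0$ integrate over a standard Gaussian $a$. By Bayes' rule,

$$\mathbb E\big|\mathbb E[f|\mathcal F]\big|=\mathbb E\,\mathbb E_0|\langle f\mathcal L_{\mathsf e}\rangle| .$$

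For $f=\mathsf e-\bar{\mathsf e}$, the right side is at most $C\,\mathbb E\|\operatorname{Cov}\|^{1/2}$. So $q-q'\to0$.

Next take $f=a\cdot\mathsf e-\frac V{1-q'}\,a\cdot\bar{\mathsf e}$. Then

$$\mathbb E_0\langle f\mathcal L_{\mathsf e}\rangle^2=\big\langle\mathbb E_0[f^1\mathcal L_{\mathsf e^1}\,f^2\mathcal L_{\mathsf e^2}]\big\rangle .$$

The inner expectation is a continuous function of $V$ and of the Gram matrix of $(\mathsf e^1,\mathsf e^2,\bar{\mathsf e})$, which range over a compact set. It vanishes when (11) holds exactly. Indeed, the two factors are then independent given $a\cdot\bar{\mathsf e}$. Each has conditional mean zero, because under $\mathcal N(0,I-\mathsf e\mathsf e^\top)$,

$$\operatorname{Cov}(a\cdot\mathsf e,a\cdot\bar{\mathsf e})=Vq',\qquad\operatorname{Var}(a\cdot\bar{\mathsf e})=q'(1-q').$$

It follows that $\mathbb E[a\cdot\mathsf e|\mathcal F]=\frac V{1-q'}\,a\cdot\bar{\mathsf e}+o(1)$ in probability. Square, multiply by $1-q$, take expectations and average over $j$:

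$$\mathbb E[(1-q)\gamma]=\mathbb Eq+o(1).\tag{12}$$

*Removing a row.* Fix $\mu$. Let $\mathsf e'$ be $\mathsf e$ with entry $\mu$ set to zero, and let $\mathsf s'=A^\top\mathsf e'/(V\sqrt d)$. These differ from $\mathsf e,\mathsf s$ by $O(d^{-1/2})$ in probability. Given $e$ and the other rows, row $\mu$ of $A$ is Gaussian with mean and covariance

$$-\frac{V}{1-|\mathsf e'|^2}\,e_\mu\mathsf s',\qquad\Big(1-\frac{e_\mu^2}{d(1-|\mathsf e'|^2)}\Big)I .$$

At a cost $o(1)$ in total variation, we make four changes:

- impose $\mathcal T$ on $\mathsf e'$ instead of $\mathsf e$;
- set $\mathsf s'$ to zero when $|\mathsf s'|>C$;
- let $W$ observe $(\mathsf e',\mathsf s')$;
- draw row $\mu$ from $\mathcal N(-e_\mu\mathsf s',I)$.

Now $(z_\mu,e_\mu)$ is independent of the reduced system. Let $\langle\cdot\rangle$ be the expectation given all observations but $z_\mu$ and row $\mu$. Put $\bar{\mathsf s}=\langle\mathsf s'\rangle$ and $R=(\mathsf s'^1-\bar{\mathsf s})\cdot(\mathsf s'^2-\bar{\mathsf s})$. The variable $R$ is bounded, and tends to zero in probability by (10).

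Fix $e_\mu$. Let $\mathcal L$ be the density of $\mathcal N(-e_\mu\mathsf s',I)$ relative to $\mathcal N(-e_\mu\bar{\mathsf s},I)$, and let $\mathbb E_0$ integrate over the latter. Then, in probability,

$$\mathbb E_0\big|\langle(\mathsf s'-\bar{\mathsf s})\mathcal L\rangle\big|^2=\langle R\exp(e_\mu^2R)\rangle\to0,\qquad\mathbb E_0(\langle\mathcal L\rangle-1)^2=\langle\exp(e_\mu^2R)\rangle-1\to0 .$$

The first limit gives $\mathbb E[\mathsf s'|\mathcal F,e_\mu]-\bar{\mathsf s}\to0$, and hence $\gamma-|\bar{\mathsf s}|^2\to0$. The second lets us draw the row from $\mathcal N(-e_\mu\bar{\mathsf s},I)$ when estimating $e_\mu$. This is the channel of Sec. A.3, with parameter $|\bar{\mathsf s}|^2$. Therefore

$$\mathbb E\big[(1+\gamma)\,\mathbb E[e_\mu|\mathcal F]^2\big]=\mathbb E[(1+\gamma)\Gamma_\mu(\gamma)]+o(1).$$

Sum over $\mu$, divide by $d$ and use (9):

$$\mathbb E[(1+\gamma)q]\le(1-V_0/12)\,\mathbb E\gamma+o(1).\tag{13}$$

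*Conclusion.* By (12), the left side of (13) is $\mathbb E\gamma+o(1)$. So $\mathbb E\gamma\to0$ and $\mathbb Eq\to0$. With (10), this gives $\mathbb E\|\mathbb E[\mathsf e\mathsf e^\top|\mathcal F]\|_F^2\to0$. By Jensen's inequality, the same bound holds for every smaller $\sigma$-field.

For the entropy, reveal $z$, which costs at most $-\log\mathbb P(\mathcal T)$. Then reveal the columns one at a time, and let $\langle\cdot\rangle_j$ condition on $z,a_1,\dots,a_{j-1}$. By Jensen's inequality and a Gaussian integral, column $j$ costs at most

$$\mathbb E\log\mathbb E_0\langle\mathcal L_{\mathsf e}\rangle_j^2=\mathbb E\log\big\langle(1-(\mathsf e^1\cdot\mathsf e^2)^2)^{-1/2}\big\rangle_j\le C\,\mathbb E\|\langle\mathsf e\mathsf e^\top\rangle_j\|_F^2=o(1).\qquad∎$$

### B.3 Planting a minimiser

**Proposition 10.** *For each array there is a set $\mathcal X$ of matrices of norm at most $C$, whose Frobenius 1-neighbourhood has Gaussian probability $1-o(1)$. For each $X\in\mathcal X$ there is a law $\mathbb M$ of $(v,\xi,u,g,u',g')$ with the properties below. Here $z_\mu=T_\mu(\xi_\mu,u_\mu)$, $e=\xi-z$ and $f_\mu=\psi_\mu'(z_\mu)$.*

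*(a) Almost surely, $Xv=z$ and $\sqrt Vg=Vv+X^\top e$. Moreover,*

$$d\le|v|^2\le d+1,\quad|e|^2\le d,\quad\sum_\mu\bar T(\xi_\mu,u_\mu)^4\le Cn,\quad\sum_\mu\beta_\mu(\xi_\mu,u_\mu)^2\le2\eta^2n .$$

*(b) $(g',u')\sim\mathsf N$, and $\mathbb E|g-g'|^2+\mathbb E\#\{\mu:u_\mu\ne u_\mu'\}=o(n)$.*

*(c) $W_2^2(\operatorname{Law}v,\Pi_X)=o(n)$ and $\sum_\mu W_2^2(\operatorname{Law}z_\mu,p_\mu)=o(n)$.*

*(d) The matrices $\mathbb Evv^\top$, $\mathbb Eee^\top$ and $\mathbb Eff^\top$ have operator norm $o(n)$.*

*Proof.* Take the variables of Sec. B.2. Independently, draw $v$ uniformly from the shell $\mathcal S=\{d\le|v|^2\le d+1\}$. Let the columns of $O=O(v)$ be an orthonormal basis of $v^\perp$, and set

$$X=\frac{zv^\top}{|v|^2}+\frac{AO^\top}{\sqrt d},\qquad g=\sqrt Vv+\frac{X^\top e}{\sqrt V}.$$

Call this law $\mathbb P^*$. Let $\mathbb P$ be the Gaussian law of $X$, and $\varrho(X)$ the density of $X$ under $\mathbb P^*$ relative to $\mathbb P$. "Typically" will mean with $\mathbb P^*$-probability tending to one. Typically (a) holds, $\|X\|\le C$ and $\varrho\ge1/n$.

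*Step 1: the planted perturbations are nearly independent.* Let $S=\{\mu:e_\mu\ne0\}$, and let $\varphi_v$ be the density of $\mathcal N(0,|v|^2/d)$. Under $\mathbb P$ and for fixed $v$, the variables $z=Xv$ and $A=\sqrt dXO$ are independent Gaussians. So, relative to $\mathbb P$ and Lebesgue measure, $(X,S,v,e_S,u_{S^c})$ has density

$$D^*=\frac{\mathbf 1_{\mathcal S}\mathbf 1_{\mathcal T}\,H}{\operatorname{vol}(\mathcal S)\,\mathbb P(\mathcal T)}\prod_\mu\frac{\varphi(z_\mu+e_\mu)}{\varphi_v(z_\mu)}\prod_j\mathcal L_{\mathsf e}(a_j),$$

$$H=\prod_{\mu\in S}F'_{\mu,\operatorname{sign}e_\mu}(z_\mu)\prod_{\mu\notin S}\mathbf 1\{F_{\mu,+}(z_\mu)<u_\mu<F_{\mu,-}(z_\mu)\}.$$

For $\mu\in S$ we have $u_\mu=F_{\mu,\operatorname{sign}e_\mu}(z_\mu)$. At fixed $X$, this defines a map $(S,v,e_S,u_{S^c})\mapsto(g,u)$. By the Schur complement formula for its Jacobian, the density of $\mathsf N$ pulls back to

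$$D^\circ=(2\pi)^{-d/2}e^{-|g|^2/2}\;V^{d/2-|S|}\det(X_SX_S^\top)\,H .$$

The map is injective on $\{D^\circ>0\}$. Indeed, the optimality conditions identify $v$ as the projection of $g/\sqrt V$ on the polytope $\{x_\mu\cdot v\in I_\mu(u_\mu)\ \forall\mu\}$. Then $z$ and $u$ determine $S$. Finally $e_S$ is determined, since the rows of $X_S$ are linearly independent.

By Lemma 5 and the law of large numbers, typically and up to $o(d)$,

$$|S|=|e|^2=(1-V)d,\qquad z\cdot e=0,\qquad|A^\top\mathsf e|^2=V(1-V)d,\qquad|g|^2=d .$$

Also $X_SX_S^\top\succeq A_SA_S^\top/d$. The determinant of the latter is $1-|\mathsf e|^2$ times a product of independent chi-square variables divided by $d$, with $d-1,\dots,d-|S|$ degrees of freedom. So, typically,

$$\frac1d\log\det X_SX_S^\top\ge\int_0^{1-V}\log(1-t)\,dt-o(1)=-V\log V-(1-V)-o(1).$$

Since $\operatorname{vol}(\mathcal S)=(2\pi e)^{d/2}e^{o(d)}$, we obtain

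$$\frac1d\log\frac{D^\circ}{D^*}\ge\Big(V-\frac12\Big)\log V-\big[V\log V+1-V\big]+\frac{1-V}2+\frac{\log V+1-V}2-o(1).$$

The four terms come from the power of $V$, the determinant, the product over $\mu$ and the product over $j$. They sum to zero. Hence, for a typical event $\mathcal A$,

$$\mathbb P^*\big(\mathcal A,\ (X,g,u)\in\cdot\,\big)\le e^{o(n)}\,\mathbb P\otimes\mathsf N .\tag{14}$$

*Step 2: the planted vector is nearly a posterior sample.* Put $Z_X(B)=\int_Be^{-U_X}$ and $Z_0=(2\pi e)^{d/2}e^{-Vd/2}$. Under the reference law of Proposition 9, the pair $(X,v)$ has density

$$\frac{\mathbf 1_{\mathcal S}(v)}{\operatorname{vol}(\mathcal S)}\prod_\mu\frac{p_\mu(z_\mu)}{\varphi_v(z_\mu)}\le e^{o(n)}\,\frac{\mathbf 1_{\mathcal S}(v)\,e^{-U_X(v)}}{Z_0}.$$

The positive part of a log-likelihood ratio has mean at most the relative entropy plus one. So Proposition 9 and Markov's inequality show that, typically, the density of $v$ given $X$ satisfies

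$$D^*(v|X)\le e^{o(n)}\,\frac{\mathbf 1_{\mathcal S}(v)\,e^{-U_X(v)}}{\varrho(X)Z_0}.\tag{15}$$

Integrating over the $v$ for which this holds gives $Z_X(\mathcal S)\ge e^{-o(n)}\varrho Z_0$, typically.

We now bound $Z_X(\mathbb R^d)$ from above. By (8), the ball $B$ of radius $C\sqrt d$ carries at least half of $\Pi_X$. For small fixed $\delta>0$, the set $(1-\delta)\mathcal S+\delta B$ lies in $\mathcal S_\delta=\{\,||v|/\sqrt d-1|\le C\delta\}$. Integrating over $t=|v|/\sqrt d$,

$$\mathbb E_{\mathbb P}Z_X(\mathcal S_\delta)\le e^{o(n)}(2\pi e)^{d/2}\sup_{|t-1|\le C\delta}\ t^de^{-Vdt^2/2}\prod_\mu\int e^{-\psi_\mu(z)}\frac{\varphi(z/t)}t\,dz .$$

The logarithm of the maximised expression has derivative $d-Vd-\sum\chi_\mu=0$ at $t=1$, and second derivative $O(n)$ nearby. So the right side is at most $Z_0e^{O(\delta^2n)+o(n)}$.

Apply Markov's inequality to $Z_X(\mathcal S_\delta)/\varrho$ under $\mathbb P^*$, and use (T2). Typically,

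$$Z_X(\mathcal S)^{1-\delta}\big(Z_X(\mathbb R^d)/2\big)^\delta\le Z_X(\mathcal S_\delta)\le\varrho Z_0\,e^{O(\delta^2n)+o(n)} .$$

Thus $Z_X(\mathbb R^d)\le\varrho Z_0e^{O(\delta n)+o(n)}$. Let $\delta\to0$ slowly. Then (15) gives, typically,

$$D^*(v|X)\le e^{o(n)}\,\Pi_X(v).\tag{16}$$

*Step 3: coupling.* Shrink $\mathcal A$ so that (a) and (16) hold on it. Let $\mathcal X_1$ be the set of $X$ such that

$$\mathbb P^*(\mathcal A|X)\ge\tfrac12,\qquad\varrho(X)\ge\tfrac1n,\qquad\|X\|\le C,\qquad\|\mathbb E^*[ee^\top|X]\|=o(n).$$

By Proposition 9 this set is typical. So (14) gives $\mathbb P(\mathcal X_1)\ge e^{-o(n)}$.

For $X\in\mathcal X_1$, take $\mathbb M=\mathbb P^*(\cdot\,|X,\mathcal A)$. By (16) and (14), the laws of $v$ and of $(g,u)$ have relative entropy $o(n)$ from $\Pi_X$ and $\mathsf N$ respectively. The first claim of (c) follows from (T1).

For (b), couple $u$ with $u'$ by (T3). Given $u$, and independently of $u'$, couple $g$ with a standard Gaussian $g'$ by (T1).

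Claim (d) holds for $e$ by the definition of $\mathcal X_1$. By (b), $\|\mathbb Egg^\top\|=o(n)$. So (d) holds for $v$ as well, since $Vv=\sqrt Vg-X^\top e$.

*Step 4: marginals.* For matrices of norm at most $C$, (T1) and (8) give

$$W_2(\Pi_X,\Pi_{X'})\le C\sqrt n\,\|X-X'\| .\tag{17}$$

By (T4), a matrix $X'\sim\mathbb P$ is within $o(1)$ of $\mathcal X_1$, with probability tending to one. Hence two replicas from $\Pi_{X'}$ satisfy $|v^i|^2/d\to1$ and $v^1\cdot v^2/d\to0$ in probability.

Let $\langle\cdot\rangle_\mu$ be the measure with site $\mu$ removed, which is independent of $x'_\mu$. By (T1), its $W_2$ distance from $\Pi_{X'}$ is at most

$$C|x'_\mu|\,\big\langle\psi'_\mu(x'_\mu\cdot v)^2\big\rangle_\mu^{1/2}.$$

By (8) and independence, this has bounded moments on $\{\|X'\|\le C\}$. So the replicas of $\langle\cdot\rangle_\mu$ have the same limiting Gram matrix.

For bounded continuous $h$, computing the first two moments over $x'_\mu$ now shows that $\langle h(x'_\mu\cdot v)\rangle_\mu\to\int h\varphi$ in $L^2$. The function $e^{-\psi_\mu}$ is bounded, because $\psi'_\mu$ has a zero. Therefore the law of $x'_\mu\cdot v$ under $\Pi_{X'}$ approaches $p_\mu$ weakly, in probability.

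The mean of this law has bounded moments on $\{\|X'\|\le C\}$, by the $W_2$ bound above. Its fluctuations are sub-Gaussian by (T1). By uniform integrability,

$$\sum_\mu W_2^2\big(\operatorname{Law}_{\Pi_{X'}}(x'_\mu\cdot v),\,p_\mu\big)=o(n)$$

with probability tending to one.

Let $\mathcal X$ consist of the $X\in\mathcal X_1$ within $o(1)$ of such an $X'$. Its 1-neighbourhood has probability $1-o(1)$, and (17) gives the second claim of (c).

Since $\mathbb E_{p_\mu}\psi_\mu'=0$, it follows that $|\mathbb Ef|^2=o(n)$. The vector $f$ is a $C$-Lipschitz function of $v$, so by (T1) it has bounded covariance under $\Pi_X$. Together with (c), this proves (d) for $f$. ∎

### B.4 Relaxing the independence of the labels

*Proof of Theorem 2.* Let $N_\eta$ be the number of cells. There are at most $N_\eta^n$ arrays. By (T4), for each of them,

$$\mathbb P\big(\operatorname{dist}_F(X,\mathcal X)>1+R\big)\le2e^{-dR^2/4}.$$

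Choose $R=R(\eta)$ large. With probability at least $1-2e^{-d}$, we have $\|X\|\le C$, and $X$ is within $1+R$ of the set $\mathcal X$ of *every* array. Fix such an $X$.

Take any losses and an admissible pilot. Replace each site $\psi_\mu$ by its representative $\psi^0_\mu$. For small $\eta$, Lemma 4 and (4) show that this gives an array, with $|V^0-V|\le C\eta$. Choose $X^0$ in its set $\mathcal X$ such that $\Delta=X-X^0$ has $\|\Delta\|_F\le2+R$. We work under the corresponding law $\mathbb M$. By (d),

$$\mathbb E\big[|\Delta v|^2+|\Delta^\top e|^2+|\Delta^\top f|^2\big]\le\|\Delta\|_F^2\,o(n)=o(n).\tag{18}$$

Call a random vector *small* if its mean squared norm is at most $C\eta^2n+o(n)$.

*The posterior.* Let $U$ be the true potential and $U^0$ that of the array at $X^0$. With $\psi'$ acting coordinatewise,

$$\nabla U-\nabla U^0=(V-V^0)v+X^\top\big[\psi'(Xv)-\psi'(X^0v)\big]+X^\top(\psi-\psi^0)'(X^0v)+\Delta^\top f .$$

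This is small under $\mathbb M$, by (a), (18) and Lemma 8. It is $C$-Lipschitz in $v$, so by (c) it is also small under the measure proportional to $e^{-U^0}$. By (T1) and (c),

$$W_2^2(\operatorname{Law}_{\mathbb M}v,\Pi_X)\le C\eta^2n+o(n).\tag{19}$$

*The learner.* Run the true learner with the perturbations $(g',u')\sim\mathsf N$. Using the true sites, put $z'_\mu=T_\mu(\xi_\mu,u'_\mu)$ and $e'=\xi-z'$.

Where $u'_\mu=u_\mu$, we have $|z'_\mu-z_\mu|\le\beta_\mu$. The other coordinates contribute $o(n)$ to $\mathbb E|z'-z|^2$, by (b), the envelope $\bar T$ and the Cauchy–Schwarz inequality. So $z'-z=e-e'$ is small.

By (a), (b) and (18), the residuals $\sqrt Vg'-Vv-X^\top e'$ and $Xv-z'$ are then small. Since $|e|^2\le d$, Lemma 7 gives

$$V\,\mathbb E|\hat v-v|^2\le\frac{\lambda d}2+C\Big(\eta+\frac{\eta^2}\lambda\Big)n+o(n).\tag{20}$$

Distances in $w$ are $\sqrt V$ times distances in $v$. Take $\eta$ small in terms of $\lambda$. Then (19) and (20) prove (i).

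Under $\mathbb M$ we have $|\mathbb Ev|^2=o(n)$ and $|v|^2=d+O(1)$. With (19), this gives the first two bounds in (ii). The third follows from (c), (18), (19) and $W_2(p_\mu,p^0_\mu)\le\eta$. ∎

*Proof of Theorem 1.* By Corollary 3, only the case $\lambda=0$ remains. For $\alpha<1$, we have $\|X^+\|\le C$ with probability tending to one. The polytope contains $X^+z^*$, where $z^*_\mu=T_\mu(0,u_\mu)$.

The projection $v$ and its vector $e$ of Lagrange multipliers satisfy $R_1=R_2=0$ in Lemma 7, with $\xi=Xv+e$. Moreover,

$$|e|\le C|g-\sqrt Vv|\le C(|g|+|z^*|).$$

Lemmas 7 and 8 then give $W_2^2(Q_0,Q_\lambda)\le C\lambda d$. Since $\lambda$ is arbitrary, the claim follows. ∎

### B.5 Toolbox

We used the following standard facts. For (T1)–(T4), see Bakry et al. (2014) and Ledoux (2001).

**(T1)** Let $\nu\propto e^{-U}$, where $U$ is $\kappa$-strongly convex on a convex set. Under $\nu$, every 1-Lipschitz function is sub-Gaussian with variance proxy $1/\kappa$, and has variance at most $1/\kappa$. For every law $\nu'$,

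$$W_2^2(\nu',\nu)\le\frac2\kappa\operatorname{KL}(\nu'\|\nu)\le\frac1{\kappa^2}\,\mathbb E_{\nu'}\Big|\nabla\log\frac{d\nu'}{d\nu}\Big|^2 .$$

**(T2)** (Prékopa–Leindler.) A measure with log-concave density satisfies $\nu((1-\delta)A+\delta B)\ge\nu(A)^{1-\delta}\nu(B)^\delta$.

**(T3)** (Marton.) Suppose that a law has relative entropy $H$ from a product of $n$ measures. Then the two can be coupled so that the expected number of differing coordinates is at most $\sqrt{nH/2}$.

**(T4)** For our Gaussian matrix and any measurable set $\mathcal X$,

$$\mathbb P(\mathcal X)\,\mathbb P(\operatorname{dist}_F(X,\mathcal X)>t)\le e^{-dt^2/4}.$$

We also used the classical bounds on singular values. The inequality $\|X\|\le1+\sqrt{n/d}+t$ fails with probability at most $e^{-dt^2/2}$. For $n<d$, the same is true of $s_{\min}(X)\ge1-\sqrt{n/d}-t$.

**(T5)** (Payaró and Palomar, 2009.) Let $\mathsf v$ be a random vector with finite moments. Let $\operatorname{Cov}_\kappa$ be its covariance given a fixed $\sigma$-field and $\sqrt\kappa\,\mathsf v+N$, where $N$ is an independent standard Gaussian. Then

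$$\frac d{d\kappa}\,\mathbb E\operatorname{tr}\operatorname{Cov}_\kappa=-\mathbb E\|\operatorname{Cov}_\kappa\|_F^2,\qquad\text{so}\qquad\int_0^\infty\mathbb E\|\operatorname{Cov}_\kappa\|_F^2\,d\kappa\le\mathbb E|\mathsf v|^2 .$$
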